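# Sharp Limits on the Information Theoretic Optimality of Distributed Learning with Strictly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed binary hypothesis testing, one real-valued feature per node attains the optimal error exponent, and Xu and Huang showed that a trained classifier finds such features in the local regime. This paper determines how far the coincidence extends, for finite alphabets, training on the true distributions, and linear decision rules. For any $m$ differentiable, strictly convex, calibrated losses fixed in advance, all the trained features together attain, in the worst case, at most a fraction $m/(m+1)$ of the optimal exponent, even with two nodes. Exponential losses meet this bound for any number of nodes. In particular, no single such loss guarantees more than one half. We also locate the boundary of the local regime for maximal correlation regression and softmax regression. With two nodes, alphabets of size at most $q$, and hypotheses that differ pointwise by a relative amount at most $\epsilon\le 1/2$, both methods retain a fraction $1-O(q\epsilon)$. For $q\epsilon\ge 6$, their worst-case fractions are $\Theta(\log(q\epsilon)/(q\epsilon))$ and $\Theta(1/(q\epsilon))$, respectively.**

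## I. Introduction

Information theory and machine learning judge a feature by different criteria. The former asks how fast the error probability decays when the feature is averaged over many samples. The latter asks how small a training loss it allows on a single sample. Local information geometry [2] shows that the two criteria often select the same features when the hypotheses are close.

Xu and Huang [1] established this agreement for distributed data. They proved that one-dimensional features attain the optimal error exponent $E^*$ of a binary test with $K$ nodes. They then showed that, in the local regime, these features are found by maximal correlation regression (MCR) [3], which is locally equivalent to softmax regression. The first result needs no local assumption, so one may hope to remove that assumption from the second, perhaps by choosing a better loss. We examine this possibility by running their two setups in sequence.

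*Training setup:* The nodes and a linear classifier are trained jointly to predict the hypothesis from one sample. This is done for each of $m$ losses fixed in advance, and each run gives every node one feature. Training uses the true distributions and is solved exactly.

*Testing setup:* Each node observes its coordinate of $n$ i.i.d. samples and sends the empirical means of its $m$ features. The central machine knows the distributions and applies the best linear rule to the $Km$ numbers it receives. The *efficiency* is the resulting error exponent divided by $E^*$.

Our main result is that the best worst-case efficiency of $m$ differentiable, strictly convex, calibrated losses is exactly $m/(m+1)$ (Theorem 1). Thus one feature per node always suffices, but no finite list of such losses always finds it. Next, we determine the order of the worst-case efficiency of MCR and softmax regression for two nodes, in terms of the alphabet size $q$ and the pointwise distance $\epsilon$ between the hypotheses (Theorem 2). The local theory is uniformly accurate when $q\epsilon\ll 1$, and these efficiencies tend to zero when $q\epsilon\gg1$, however small $\epsilon$ is. Finally, we observe that the barrier disappears once the loss has one trainable parameter.

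*Related Works:* The optimal exponents of zero-rate multiterminal testing go back to Han and Kobayashi [4]. Watanabe [5] attained them for two nodes with an additive statistic, and stressed that this statistic must be adjusted to the operating point. The case of $K$ nodes is treated in [1], [6]. Nguyen, Wainwright and Jordan [7] characterized the surrogate losses that are consistent for quantizer design. Lower bounds against whole families of convex losses were proved for linear classification by Long and Servedio [8] and by Ben-David et al. [9]. The works [7]–[9] concern the one-sample error probability. Error exponents of a given trained or mismatched statistic are studied in [10], [11].

Our achievability argument uses known ideas. Minimizing the symmetric exponential loss is the detector construction of Goldenshluger, Juditsky and Nemirovski [12], and the guarantee for $m=1$ is the classical factor of two between the Bhattacharyya and Chernoff exponents. The main new ingredient is the converse, which defeats $m$ arbitrary losses of the above kind on a single instance. To our knowledge, neither this converse nor the rates in Theorem 2 have appeared before.

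## II. Problem Formulation and Preliminaries

This section defines the exponent of a set of features and the efficiency of a list of losses. It then describes the instances used in our constructions.

### A. Distributed Hypothesis Testing

An *instance* is a pair of strictly positive distributions $P_0,P_1$ on a finite set $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_K$. Under $\mathsf H=i$, the $n$ samples are i.i.d. from $P_i$. Both hypotheses have fixed positive prior probabilities. Node $k$ sends the empirical mean of a feature $f_k\colon\mathcal X_k\to\mathbb R^{d_k}$.

Let $\mathcal F$ be the space of additive functions $h(x)=\sum_k g_k(x_k)$. Let $\mathcal V\subset\mathcal F$ be the span of the constants and the coordinates of $f_1,\dots,f_K$. A *linear rule* is specified by some $h\in\mathcal V$. It decides $\hat{\mathsf H}=1$ exactly when the empirical mean of $h$ is nonnegative.

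**Definition 1:** A pair of distributions $(Q_0,Q_1)$ is *$\mathcal V$-confusable* if $\mathbb E_{Q_0}[h]=\mathbb E_{Q_1}[h]$ for all $h\in\mathcal V$. With minima taken over such pairs, we define

$$E(\mathcal V)\triangleq\min\ \max_{i\in\{0,1\}}D(Q_i\|P_i),\tag{1}$$

$$G_{\mathcal V}(s)\triangleq\min\ \big[sD(Q_0\|P_0)+(1-s)D(Q_1\|P_1)\big],\qquad s\in[0,1].$$

A pair is $\mathcal F$-confusable exactly when its marginals agree at every node. Hence $E(\mathcal F)$ is the optimal exponent $E^*$ of [1, Theorem 1 and Eq. (21)].

For $0<s<1$, let

$$R_s(h)\triangleq s\,\mathbb E_{P_0}\big[e^{h/s}\big]+(1-s)\,\mathbb E_{P_1}\big[e^{-h/(1-s)}\big].\tag{2}$$

The following lemma is a standard duality statement (cf. [5], [12]).

**Lemma 1:** The function $G_{\mathcal V}$ is concave and vanishes at $0$ and $1$. Moreover,

$$E(\mathcal V)=\max_{s}G_{\mathcal V}(s),\qquad \min_{h\in\mathcal V}R_s(h)=e^{-G_{\mathcal V}(s)}\quad(0<s<1).\tag{3}$$

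The largest error exponent of a linear rule is $E(\mathcal V)$.

*Proof:* As a minimum of affine functions, $G_{\mathcal V}$ is concave. The pairs $(P_1,P_1)$ and $(P_0,P_0)$ give its endpoint values. Confusable pairs form a compact convex set, so the first identity follows from the minimax theorem.

Let $h$ minimize the coercive function $R_s$ on $\mathcal V$. Stationarity along the constants shows that both expectations in (2) equal $A\triangleq R_s(h)$. Stationarity along all of $\mathcal V$ then shows that $Q_0=P_0e^{h/s}/A$ and $Q_1=P_1e^{-h/(1-s)}/A$ are confusable. Every confusable pair $(Q_0',Q_1')$ satisfies

$$sD(Q_0'\|P_0)+(1-s)D(Q_1'\|P_1)=sD(Q_0'\|Q_0)+(1-s)D(Q_1'\|Q_1)-\log A,$$

which proves the second identity. By the Chernoff bound, both error probabilities of the rule specified by $h$ are at most $A^n$. Thus $E(\mathcal V)$ is achievable.

Conversely, fix $h\in\mathcal V$, and let $(Q_0,Q_1)$ attain (1). Suppose that the common mean of $h$ is nonnegative. Round the entries of $Q_0$ down to multiples of $1/n$, and put the leftover mass on a maximizer of $h$. The rule decides $1$ on this type, whose probability under $P_0$ is $e^{-nD(Q_0\|P_0)+o(n)}$. If the mean is negative, use $Q_1$ and a minimizer of $h$ instead. ∎

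*Remark 1:* Rounding $Q_0$ and $Q_1$ gives two types whose statistics differ by $O(1/n)$. Hence $E(\mathcal V)$ also bounds every nonlinear rule that must tolerate perturbations of some fixed size in the received statistics. A restriction of this kind is needed, because one real number of unlimited precision can encode an entire type.

### B. Losses and Trained Features

**Definition 2:** A loss $\ell=(\ell_0,\ell_1)$ is *admissible* if $\ell_0,\ell_1\colon\mathbb R\to[0,\infty)$ are convex and differentiable, $\ell_0+\ell_1$ is strictly convex, and $\ell_0'(0)>0>\ell_1'(0)$. Its *trained score* is

$$h_\ell\triangleq\arg\min_{h\in\mathcal F}\ \mathbb E_{P_0}[\ell_0(h)]+\mathbb E_{P_1}[\ell_1(h)].\tag{4}$$

We call the sign condition *calibration*, since for convex margin losses it is the usual calibration condition [13]. We assume no symmetry, monotonicity or growth condition. In particular, a fixed label prior can be absorbed into $\ell$.

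The risk in (4) is strictly convex and coercive, so $h_\ell$ exists and is unique. Its additive components are unique up to constants, and they are the *trained features*. Three examples will be used:

- The *square loss* is $\ell_0(z)=(z+1)^2$, $\ell_1(z)=(z-1)^2$. Its score is the least-squares projection of the label onto $\mathcal F$. Up to scaling, its features are the one-dimensional MCR features of [1, Proposition 2].
- The *logistic loss* is $\ell_0(z)=\log(1+e^{2z})$, $\ell_1(z)=\ell_0(-z)$. It gives binary softmax regression.
- The *exponential loss with parameter $s\in(0,1)$* is $\ell_0(z)=se^{z/s}$, $\ell_1(z)=(1-s)e^{-z/(1-s)}$. Its risk is $R_s$.

**Definition 3:** Given admissible losses $\ell^1,\dots,\ell^m$, let $\mathcal V$ be spanned by the constants and all $Km$ trained features. The *worst-case efficiency* is

$$\rho(\ell^1,\dots,\ell^m)\triangleq\inf\frac{E(\mathcal V)}{E^*},$$

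where the infimum is over all instances with $E^*>0$.

### C. Symmetric Instances

Take a finite vertex set, and call every unordered pair $\{a,b\}$ an *edge*, with loops allowed. A distribution on edges defines a two-node distribution: draw an edge and give its endpoints to the two nodes in random order. This correspondence preserves divergences. Instances obtained in this way are called *symmetric*. They have two useful properties.

**(S1)** By uniqueness, each trained score has the form $h(\{a,b\})=f(a)+f(b)$. Under any edge distribution, the feature $f$ has mean $\mathbb E[h]/2$ at each node. So two edge distributions are $\mathcal V$-confusable whenever they give equal means to each trained score.

**(S2)** By convexity, the minimum defining $E^*$ may be restricted to edge distributions. The constraint then says that $Q_0$ and $Q_1$ give the same weighted degree to every vertex, with loops counted twice.

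We will design edge distributions $W_0,W_1$ that have zeros, and then pass to the instances

$$P_i^\tau\triangleq(1-\tau)W_i+\tau\,\mathrm{Unif},\qquad\tau\downarrow0,\tag{5}$$

where $\mathrm{Unif}$ is uniform on all edges. Let $E^*(W)$ be the minimum in (S2) with $W_i$ in place of $P_i$.

**Lemma 2:** As $\tau\downarrow0$, the following hold.

1. $\liminf E^*(P^\tau)\ge E^*(W)$, and $\limsup D(Q\|P_i^\tau)\le D(Q\|W_i)$ for every $Q$.
2. Fix an admissible loss and a connected component $C$ of the support of $W_0+W_1$. Let $R_C$ be the contribution of $C$ to the risk under $(W_0,W_1)$. Suppose that $R_C$, as a function of the edge scores on $C$, has bounded sublevel sets. Then the trained scores $h^\tau$ stay bounded on $C$, and each of their limit points on $C$ minimizes $R_C$.

*Proof:* The first inequality follows from compactness and the joint lower semicontinuity of $D$. The second follows from $P_i^\tau\ge(1-\tau)W_i$.

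Let $R$ and $R^\tau$ be the risks under $W$ and $P^\tau$. Since losses are nonnegative, every symmetric score $g$ satisfies

$$(1-\tau)R(h^\tau)\le R^\tau(h^\tau)\le R^\tau(g)\to R(g).$$

Thus $R(h^\tau)\to\inf R$. Different components involve disjoint sets of variables $f(a)$, so $R_C(h^\tau)\to\inf R_C$. The restrictions of scores to $C$ form a closed subspace, and the second claim follows. ∎

*Notations:* Logarithms are natural. The point mass at an edge $e$ is written $\mathbf 1_e$.

## III. The Optimal Efficiency of Fixed Losses

The following theorem gives the exact limit of training with $m$ admissible losses.

**Theorem 1:** For every $m\ge1$ and all admissible losses $\ell^1,\dots,\ell^m$,

$$\rho(\ell^1,\dots,\ell^m)\le\frac m{m+1}.\tag{6}$$

This holds even when the infimum is restricted to two-node instances. Equality is attained by the exponential losses with parameters $s_j=j/(m+1)$, $j=1,\dots,m$. Their efficiency is at least $m/(m+1)$ on every instance with $E^*>0$, for every $K$.

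*Proof:* We first prove the guarantee for exponential losses, and then construct the instances for (6).

Write $G=G_{\mathcal F}$. The $j$-th trained score lies in $\mathcal V$ and minimizes $R_{s_j}$ over $\mathcal F$. Hence (3) gives $E(\mathcal V)\ge\max_jG(s_j)$. Let $s^*$ maximize $G$, and choose $j$ with $s_j\le s^*\le s_{j+1}$, where $s_0=0$ and $s_{m+1}=1$. Concavity and $G(0)=G(1)=0$ yield

$$s^*G(s_j)\ge s_jE^*,\qquad(1-s^*)G(s_{j+1})\ge(1-s_{j+1})E^*.$$

Adding these inequalities, we obtain

$$\max_{1\le j\le m}G(s_j)\ge\frac m{m+1}E^*.\tag{7}$$

For the converse, fix the $m$ losses. Our instance contains a path, called the decoy, on which a good feature must separate the hypotheses. Two longer paths push every trained score away from this separation. A shortcut prevents the scores from moving far in the opposite direction. As a result, all $m$ scores are nearly balanced on the decoy at once.

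*Step 1: One number for each loss.* Fix an integer $L\ge1$ and a real $T>0$, and let

$$p\triangleq\frac1{(m+1)L+2}.$$

For one of the losses, put $\phi_0(y)=\ell_0(y)$ and $\phi_1(y)=\ell_1(-y)$, so that $\phi_i'(0)>0$. Consider the problem

$$\text{minimize }\sum_{i=0}^1\big[(1-p)\phi_i(y_i)+pe^{-T}\phi_i(z_i)\big]\quad\text{subject to }\sum_{i=0}^1\big[(1-p)y_i+pz_i\big]=0.\tag{8}$$

Since $\phi_i(y)\ge\max\{0,y\phi_i'(0)\}$, the variables are bounded above on each sublevel set. The constraint then bounds them below. So a minimizer exists, and its Lagrange multiplier $\lambda$ satisfies

$$\phi_i'(y_i)=e^{-T}\phi_i'(z_i)=\lambda,\qquad i=0,1.\tag{9}$$

At least one of the four variables is nonnegative, so $\lambda>0$. Hence $z_i>y_i$. Define

$$\Delta\triangleq\sum_{i=0}^1(z_i-y_i),\qquad\theta_i\triangleq\frac{z_i-y_i}\Delta.$$

Then $\theta_0+\theta_1=1$, and the constraint reads $y_0+y_1=-p\Delta$.

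The $m+1$ open intervals $\big(p(1+kL),\,p(1+(k+1)L)\big)$, $k=0,\dots,m$, are disjoint. One of them therefore contains the number $\theta_0$ of none of the $m$ losses. Write it as $(\alpha_0,1-\alpha_1)$, where

$$\alpha_0=p(1+kL),\qquad\alpha_1=p(1+(m-k)L),\qquad\alpha_0+\alpha_1=\frac{mL+2}{(m+1)L+2}.\tag{10}$$

Set $p_i\triangleq p/\alpha_i\le1$. Every loss has $\theta_i\le\alpha_i$ for some $i\in\{0,1\}$, and for this $i$,

$$y_0+y_1+p_i(z_i-y_i)=p\Delta\Big(\frac{\theta_i}{\alpha_i}-1\Big)\le0.\tag{11}$$

*Step 2: The instance.* Let $N\ge64$ be a multiple of the integers $1/p$, $1/p_0$ and $1/p_1$, and let $w\triangleq1/(4LN)$. Join two vertices $a,b$ by four internally disjoint paths. Along each path, in the direction listed below, the edges alternate between class $0$ and class $1$, starting with class $0$. Some edges are marked as *rare*, in arbitrary positions.

| Path | Direction | Edges of each class | Rare edges |
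|---|---|---|---|
| Decoy | $a\to b$ | $N$ | $pN$ of each class |
| Shortcut | $a\to b$ | $1$ | none |
| Return path $0$ | $b\to a$ | $LN$ | $p_0LN$, all of class $0$ |
| Return path $1$ | $b\to a$ | $LN$ | $p_1LN$, all of class $1$ |

An edge $e$ of class $i$ has $W_{1-i}(e)=0$. Its weight $W_i(e)$ is $N^{-1/2}$ on the shortcut, $we^{-T}$ if it is rare, and $w$ otherwise.

We also add some small components, which will turn approximate confusability into exact confusability. For a symmetric instance, let $\mathbf h(e)\in\mathbb R^m$ list the $m$ trained scores of the edge $e$. Let $\mathcal U\subset\mathbb R^m$ be the span of the differences $\mathbf h(e)-\mathbf h(e')$, over all symmetric instances and all pairs of edges within an instance. Choose a basis $v_1,\dots,v_d$ of $\mathcal U$ among these differences, where $d\le m$. Say that $v_l=\mathbf h(e_l)-\mathbf h(e_l')$ in the instance $\Gamma_l$. These choices depend only on the losses.

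Add a disjoint copy of each $\Gamma_l$, with both of its distributions multiplied by $e^{-T}/(8m)$. The mass assigned to $W_i$ so far is at most

$$(2L+1)Nw+N^{-1/2}+\tfrac18\le1.$$

Put the remaining mass of $W_i$ on a new isolated loop that has weight zero under $W_{1-i}$. The instance is then given by (5).

In the remaining steps, constants may depend on the losses, $L$ and $T$, but not on $N$ or $\tau$.

*Step 3: The optimal exponent is large.* Let $Q_0,Q_1$ have equal degrees, with $D(Q_i\|W_i)<\infty$ for $i=0,1$. They vanish on the two isolated loops, and they give the same total mass $\gamma$ to the copies of the $\Gamma_l$.

The degree condition at the internal vertices forces all edges of a path to have the same mass, each under the distribution of its own class. Call these masses $\mu_{\rm dec},\mu_{\rm sh},\mu_0,\mu_1$. The condition at $a$ is $\mu_{\rm dec}+\mu_{\rm sh}=\mu_0+\mu_1$. Therefore

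$$1-\gamma=N\mu_{\rm dec}+\mu_{\rm sh}+LN(\mu_0+\mu_1)\le(L+1)N(\mu_0+\mu_1).$$

Let $\mathcal R$ consist of the rare edges and all edges of the $\Gamma_l$. Then $Q_i(\mathcal R)\ge\gamma+p_iLN\mu_i$. Since $\alpha_ip_i=p$ and $\alpha_0+\alpha_1\ge p$,

$$\alpha_0Q_0(\mathcal R)+\alpha_1Q_1(\mathcal R)\ge p\gamma+pLN(\mu_0+\mu_1)\ge\frac{pL}{L+1}.$$

Also, $W_i(\mathcal R)\le e^{-T}$. Apply the inequality $D(Q\|W)\ge\mathbb E_Q[g]-\log\mathbb E_W[e^g]$ with $g=T$ on $\mathcal R$ and $g=0$ elsewhere. This gives $D(Q_i\|W_i)\ge TQ_i(\mathcal R)-\log2$, and hence

$$E^*(W)\ge\frac L{L+1}\cdot\frac{pT}{\alpha_0+\alpha_1}-\log2.\tag{12}$$

*Step 4: Every trained score is nearly balanced on the decoy.* Fix one loss, and consider the component $C$ formed by the four paths. For $h(\{u,v\})=f(u)+f(v)$, put $y_e=h(e)$ on class $0$ and $y_e=-h(e)$ on class $1$. Then $R_C=\sum_eW_i(e)\phi_i(y_e)$, where $i$ denotes the class of $e$.

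The sum of the $y_e$ along a path telescopes. It equals

$$\psi\triangleq f(a)-f(b)$$

on the decoy and the shortcut, and it equals $-\psi$ on each return path. On a sublevel set of $R_C$, all $y_e$ are bounded above. Every edge lies on a cycle along which they sum to zero, so they are also bounded below. Thus Lemma 2 applies to $C$.

**Lemma 3:** Every minimizer of $R_C$ satisfies $|\psi|=O(\sqrt N)$ as $N\to\infty$.

*Proof:* Stationarity at the internal vertices shows that $W_i(e)\phi_i'(y_e)$ is constant along each path. Call these constants $J_{\rm dec},J_{\rm sh},J_0,J_1$. Stationarity at $a$ gives

$$J_{\rm dec}+J_{\rm sh}=J_0+J_1.\tag{13}$$

Let $c=\min_i\phi_i'(0)>0$ and $c'=\max_i\phi_i'(0)$.

Suppose that $\psi\ge0$. The decoy and the shortcut each have an edge with $y_e\ge0$, so $J_{\rm dec}>0$ and $J_{\rm sh}\ge cN^{-1/2}$. Each return path has an edge with $y_e\le0$, so $J_0+J_1\le2c'w=O(1/N)$. This contradicts (13) for large $N$. Hence $\psi<0$.

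We now compare the paths with the solution of (8).

- We have $J_{\rm dec}\le w\lambda$. Otherwise, by (9), each class-$i$ edge of the decoy would have $y_e>z_i$ if it is rare and $y_e>y_i$ if it is not. Summing and using the constraint in (8) would give $\psi>0$.
- For an index $i$ satisfying (11), we have $J_i\ge w\lambda$. Otherwise the reverse comparison on return path $i$ would give $-\psi<LN[y_0+y_1+p_i(z_i-y_i)]\le0$.
- The other return path has an edge with $y_e>0$, so $J_{1-i}\ge cwe^{-T}$.

By (13), these bounds imply $J_{\rm sh}\ge cwe^{-T}$.

On the other hand, one edge of the shortcut has $y_e\le\psi/2<0$. For $y<0$, convexity and nonnegativity give $\phi_i'(y)\le\phi_i(0)/|y|$. Hence

$$cwe^{-T}\le J_{\rm sh}\le\frac{2\max_i\phi_i(0)}{\sqrt N\,|\psi|}.$$

Since $w=1/(4LN)$, the lemma follows. ∎

*Step 5: The trained features have a small exponent.* Let $Q_i$ be uniform on the $N$ class-$i$ edges of the decoy. Then

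$$D(Q_i\|W_i)=pT+\log(4L),\qquad i=0,1.$$

Let $\mathbf h^\tau$ list the trained scores of the instance (5), and put

$$\mathbf b^\tau\triangleq\mathbb E_{Q_0}[\mathbf h^\tau]-\mathbb E_{Q_1}[\mathbf h^\tau].$$

Each coordinate of $\mathbf b^\tau$ is the value of $\psi/N$ for the corresponding score. By Lemmas 2 and 3, $\|\mathbf b^\tau\|=O(N^{-1/2})$ once $\tau$ is small enough in terms of $N$. Moreover, $\mathbf b^\tau\in\mathcal U$, because it is an average of score differences within a symmetric instance.

The vectors $v_l^\tau\triangleq\mathbf h^\tau(e_l)-\mathbf h^\tau(e_l')$ also lie in $\mathcal U$. Scaling both distributions of $\Gamma_l$ by the same factor does not change its unique trained scores, so $v_l^\tau\to v_l$ by Lemma 2. For small $\tau$, these vectors therefore form a basis of $\mathcal U$, and

$$\mathbf b^\tau=\sum_lt_lv_l^\tau,\qquad t\triangleq\sum_l|t_l|=O(N^{-1/2}).$$

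If $t_l\ge0$, add mass $t_l$ to $Q_0$ at $e_l'$ and to $Q_1$ at $e_l$. If $t_l<0$, add mass $|t_l|$ with the two edges exchanged. Then divide both measures by $1+t$. The resulting distributions give exactly the same mean to every trained score, so they are $\mathcal V$-confusable by (S1).

The divergences of the added point masses from $P_i^\tau$ are bounded independently of $N$ and of $\tau\le1/2$. Convexity of $D$ and Lemma 2 now give

$$\limsup_{\tau\downarrow0}E(\mathcal V)\le pT+\log(4L)+O(N^{-1/2}).\tag{14}$$

Combine (12), (14) and Lemma 2, and let $N\to\infty$ and then $T\to\infty$. The sum $\alpha_0+\alpha_1$ in (10) does not depend on $T$, so

$$\rho(\ell^1,\dots,\ell^m)\le\frac{L+1}L\cdot\frac{mL+2}{(m+1)L+2}.$$

Letting $L\to\infty$ proves (6). ∎

*Remark 2:* The obstruction requires dependence between the nodes. If $K=1$, or if the nodes are independent under each hypothesis, then $\log(P_1/P_0)\in\mathcal F$. Every exponential loss then returns a multiple of this log-likelihood ratio and has efficiency one.

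## IV. The Extent of the Local Regime

The instances of Section III have nearly disjoint supports and growing alphabets. We now turn to close hypotheses, and to the two algorithms considered in [1]. Write

$$P\triangleq\frac{P_0+P_1}2,\qquad r\triangleq\frac{P_1-P_0}{P_1+P_0}.$$

Let $\rho_{\rm sq}(q,\epsilon)$ and $\rho_{\log}(q,\epsilon)$ be the worst-case efficiencies of the square and logistic losses over two-node instances with

$$|\mathcal X_1|,|\mathcal X_2|\le q,\qquad\max_x|r(x)|\le\epsilon,\qquad E^*>0.$$

Such instances have $\chi^2(P_i\|P)=\mathbb E_P[r^2]\le\epsilon^2$. They therefore satisfy the local assumption [1, Eq. (34)] with reference distribution $P$.

**Theorem 2:** Let $q\ge2$ and $0<\epsilon\le1/2$. Both $\rho_{\rm sq}(q,\epsilon)$ and $\rho_{\log}(q,\epsilon)$ are at least $1-10q\epsilon$. If $q\epsilon\ge6$, then

$$\rho_{\rm sq}(q,\epsilon)=\Theta\Big(\frac{\log(q\epsilon)}{q\epsilon}\Big),\qquad\rho_{\log}(q,\epsilon)=\Theta\Big(\frac1{q\epsilon}\Big),\tag{15}$$

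with absolute implied constants.

*Proof:* Let $\eta(z)=z$ for the square loss, and $\eta(z)=\tanh z$ for the logistic loss. In both cases $\eta^{-1}(\epsilon)\le3\epsilon/2$. Differentiating (4) shows that the trained score $h$ is characterized by

$$\mathbb E_P[(\eta(h)-r)g]=0\qquad\text{for all }g\in\mathcal F.\tag{16}$$

*Step 1: The size of the score.* We claim that

$$\max_x|h(x)|\le B\triangleq3q\epsilon.\tag{17}$$

Weight-independent bounds of this kind are known for least squares on networks (cf. [14]), and the following argument covers both losses. Write $h(x_1,x_2)=\pi(x_1)-\pi(x_2)$ for a function $\pi$ on the disjoint union of the two alphabets.

Suppose that two consecutive values of $\pi$, in sorted order, differ by more than $3\epsilon/2$. Let $\zeta$ be the indicator of the symbols above this gap, and put $g=\zeta(x_1)-\zeta(x_2)$. Then $g$ is not identically zero, and $(\eta(h)-r)g>0$ wherever $g\ne0$. This contradicts (16). Since $\pi$ takes at most $2q$ values, (17) follows.

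Set $\sigma^2\triangleq\mathbb E_P[rh]=\mathbb E_P[h\eta(h)]$. Let $\kappa=1$ for the square loss, and $\kappa=1+B$ for the logistic loss. From $z/(1+z)\le\tanh z\le z$ for $z\ge0$, we get

$$\mathbb E_P[\eta(h)^2]\le\sigma^2,\qquad\mathbb E_P[h^2]\le\kappa\sigma^2.\tag{18}$$

*Step 2: Lower bounds on the efficiency.* With $\varphi(z)=e^z-1-z$, define

$$\Phi(g)\triangleq R_{1/2}(g/2)=1-\mathbb E_P[rg]+\mathbb E_P\Big[\frac{1-r}2\varphi(g)+\frac{1+r}2\varphi(-g)\Big].\tag{19}$$

We argue as in Bennett's inequality [15]. Since $\varphi(z)/z^2$ is increasing, (3) and (17)–(19) give, for $\theta>0$,

$$E(\mathcal V)\ge1-\Phi(\theta h)\ge\theta\sigma^2-\kappa\sigma^2\frac{\varphi(\theta B)}{B^2}.$$

The choice $\theta=B^{-1}\log(1+B/\kappa)$ yields

$$E(\mathcal V)\ge\frac{\sigma^2}\kappa\,\beta\Big(\frac B\kappa\Big),\qquad\beta(b)\triangleq\frac{(1+b)\log(1+b)-b}{b^2}\ge\frac1{2(1+b)}.\tag{20}$$

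We compare (20) with two upper bounds on $E^*$. First, suppose that $B+\epsilon<1$. By (16), $Q_0=P_0+P\eta(h)$ and $Q_1=P_1-P\eta(h)$ are distributions, and they are $\mathcal F$-confusable. For $|u|<1$, we have $(1+u)\log(1+u)-u\le u^2/(2(1-|u|))$. Together with (18), this gives

$$E^*\le\max_iD(Q_i\|P_i)\le\frac{\sigma^2}{2(1-\epsilon-B)}.$$

The efficiency is thus at least

$$\frac{1-\epsilon-B}{\kappa+B}\ge1-\epsilon-3B\ge1-10q\epsilon.$$

If $B+\epsilon\ge1$, the bound $1-10q\epsilon$ is negative and holds trivially.

Second, let $\|\cdot\|$ be the norm of $L^2(P)$, and put $\bar\sigma=\min\{\sigma,1/2\}$. By (16), (18) and $|r|\le1/2$, every $g\in\mathcal F$ satisfies $\mathbb E_P[rg]\le\bar\sigma\|g\|$. Since $\varphi\ge0$ and $\varphi(z)+\varphi(-z)\ge z^2$, (19) gives

$$\Phi(g)\ge1-\bar\sigma\|g\|+\tfrac14\|g\|^2\ge1-\bar\sigma^2.$$

By (3) and (7) with $m=1$,

$$E^*\le-2\log(1-\bar\sigma^2)\le\tfrac83\sigma^2.$$

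So the efficiency is at least $3\beta(B/\kappa)/(8\kappa)$. This is at least $3(\log B-1)/(8B)$ for the square loss, and at least $3/(32(1+B))$ for the logistic loss. The lower bounds in (15) follow.

*Step 3: A matching example.* Let $q\epsilon\ge6$, and let $N$ be the largest even integer with $N\le q-3$. Then $N\ge8$, $N\ge2q/3$ and $N\epsilon\ge4$. Set $\nu=1/N$ for the square loss and $\nu=\epsilon/2$ for the logistic loss. Let $w=1/(2(N+\nu))$.

Take a path $a_0,\dots,a_N$ with edges $e_k=\{a_{k-1},a_k\}$. Attach loops $o_0,o_N$ to its two ends, and add two isolated loops $o_+,o_-$. This uses $N+3\le q$ vertices. Define $W_0=(1-r)W$ and $W_1=(1+r)W$ from the table below.

| Edge | $W$ | $r$ | $h$ |
|---|---|---|---|
| $e_k$ | $w$ | $(-1)^k\epsilon$ | $(-1)^kt$ |
| $o_0$ | $\nu w/2$ | $0$ | $-Nt$ |
| $o_N$ | $\nu w/2$ | $0$ | $Nt$ |
| $o_\pm$ | $1/4$ | $\pm\epsilon$ | $\pm\eta^{-1}(\epsilon)$ |

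Here $t$ is the solution of

$$\eta(t)+\nu\,\eta(Nt)=\epsilon,\tag{21}$$

and our choice of $\nu$ ensures that $\epsilon/2\le t\le3\epsilon/2$.

The last column is a valid score, obtained on the path from $f(a_k)=(-1)^k(k-N/2)t$. It is stationary at the internal vertices because the signs alternate, at $a_0$ and $a_N$ by (21), and at the isolated loops by definition. By strict convexity it is the unique minimizer on the support. The instances (5) still satisfy $|r|\le\epsilon$, and by Lemma 2 their trained scores $h^\tau$ converge to $h$ on the support.

Let $g$ be a score equal to $\pm\operatorname{artanh}\epsilon$ on $o_\pm$ and to zero on the rest of the support. As $\tau\downarrow0$, $\Phi(g)$ tends to $\frac12+\frac12\sqrt{1-\epsilon^2}$. Hence (3) gives

$$\liminf_{\tau\downarrow0}E^*\ge\epsilon^2/4.\tag{22}$$

Next, note that $\mathbb E_{W_1}[h]=-\mathbb E_{W_0}[h]=\mathbb E_W[rh]\in[0,3\epsilon^2/2]$. With $\delta=8\epsilon/N\le1/2$, put

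$$Q_0=(1-\delta)W_0+\delta\,\mathbf 1_{o_N},\qquad Q_1=W_1.$$

Then $\mathbb E_{Q_0}[h]\ge-\frac32\epsilon^2+4\epsilon^2>\mathbb E_{Q_1}[h]$. This strict inequality persists for $h^\tau$ when $\tau$ is small. In contrast, $\mathbb E_{P_1^\tau}[h^\tau]-\mathbb E_{P_0^\tau}[h^\tau]=2\sigma^2\ge0$. Some convex combination of $(Q_0,Q_1)$ and $(P_0^\tau,P_1^\tau)$ therefore gives equal means to $h^\tau$, and it is $\mathcal V$-confusable by (S1).

The weight $\omega=W_0(o_N)$ satisfies $\nu/(8N)\le\omega\le\delta$, and $Q_0\le W_0$ away from $o_N$. By convexity and Lemma 2,

$$\limsup_{\tau\downarrow0}E(\mathcal V)\le D(Q_0\|W_0)\le(\delta+\omega)\log\Big(1+\frac\delta\omega\Big)\le\frac{16\epsilon}N\log\Big(1+\frac{64\epsilon}\nu\Big).$$

Dividing by (22), the worst-case efficiency is at most $64\log(1+64\epsilon/\nu)/(N\epsilon)$. The two values of $\nu$ give the upper bounds in (15). ∎

*Remark 3:* For fixed alphabets and $\epsilon\to0$, Theorem 2 confirms the local optimality shown in [1], uniformly over the reference distribution. For fixed $\epsilon$ and $q\to\infty$, it shows that MCR and softmax regression have worst-case efficiency zero. In the example, small scores accumulate along the path into a score of order $q\epsilon$ on a rare observation. That observation has a limited effect on training, but it gives the test a cheap way to fail.

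## V. Generalization to a Trainable Loss

The converse in Theorem 1 relies on the losses being chosen before the instance. This requirement cannot be dropped, as the following consequence of Lemma 1 shows. It can be read as the dual form of the optimality conditions in [5, Theorem 4] and [1, Theorem 1].

**Proposition 1:** The map $(s,h)\mapsto R_s(h)$ is jointly convex on $(0,1)\times\mathcal F$. If $E^*>0$, its minimum is attained and equals $e^{-E^*}$. For any minimizer $(s,h)$, the additive components of $h$ are one-dimensional features that attain $E^*$.

*Proof:* The functions $se^{z/s}$ and $(1-s)e^{-z/(1-s)}$ are perspectives of convex functions, so they are jointly convex. If $E^*>0$, then $G_{\mathcal F}$ attains its maximum inside $(0,1)$, and (3) gives the minimum value. At a minimizer, both expectations in (2) equal $e^{-E^*}$, as in the proof of Lemma 1. The Chernoff bound completes the proof. ∎

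Thus a single convex program that trains $s$ along with the features is exactly optimal, whereas $m$ fixed admissible losses must give up a fraction $1/(m+1)$ of the exponent in the worst case. Theorem 1 does not cover losses outside Definition 2, such as the hinge loss, nonconvex losses, or losses that couple several scores. We leave their joint worst-case efficiency open.
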